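\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{wcme}{Assumption WCME}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textsc{Nonparametric Identification with Non-Classical Errors in Several Variables: Convex Level Sets Are Necessary and Sufficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which regression functions an instrumental variable can identify when the covariates have measurement errors that are conditionally mean zero but need not be classical. Under completeness, overlap, and range conditions, the regression function is point identified if and only if its regular level sets are convex. With a scalar outcome and covariates of full support, it must therefore be a monotone function of a single index. Where a level set is curved, the data are consistent with a dense set of marginal effects. For small errors, we isolate the part of the bias that instruments do not remove and obtain sharp bounds from a discrete instrument. With two covariates, knowledge of their true distribution removes this part of the bias as well.
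\end{abstract}

\newpage

\section{Introduction}

Empirical regressions often contain more than one mismeasured covariate. Earnings and hours, or the capital and labor inputs of a firm, are reported with errors that may depend on the true values and on each other. The usual remedy for such Errors-in-Variables (EIV) is an instrumental variable.

This paper asks which regression functions an instrument can identify in this situation. We work in the Weakly Classical Measurement Error (WCME) model of \citet{EZ2024}, where the error has mean zero given the true covariates but need not be independent of them. For one covariate with an error of small scale $\tau$, those authors show that a binary instrument reduces the bias from $O(\tau^2)$ to $O(\tau^3)$. One might expect that several covariates simply call for a richer instrument. This is not so. Identification is governed by the shape of the level sets of the regression function.

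First, we allow errors of any size and give a necessary and sufficient condition for point identification. Under completeness, overlap, and range conditions, the regression function is identified exactly when its regular level sets are convex. For a scalar outcome and covariates supported on $\R^d$, the identified regressions are the monotone single-index functions and no others. At a point where the level set is curved, the identified set for the vector of marginal effects is dense in $\R^d$. The reason is that an instrument detects an error only through its effect on the outcome. It misses errors that move the covariates along a level set, and such errors matter because an average of points on a curved set need not lie on that set.

Second, we measure the loss when the errors are small. With $d$ covariates, an instrument taking $d+1$ values removes all of the $O(\tau^2)$ bias except for one term, the product of the curvature of the level set and the error variance along it. We show, by constructing exactly observationally equivalent models, that this term is not identified. If the level set is flat, the term vanishes. If the regression function is quasi-concave, as production functions are usually taken to be, the corrected regression is an upper bound. This bound is sharp for a $(d+1)$-valued instrument under a nondegeneracy condition.

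Third, we show that with two covariates the missing term is identified once the distribution of the true covariates is known, for instance from administrative records.

The literature on EIV is surveyed by \citet{S2022}. Instruments identify nonlinear regressions with classical errors in \citet{HINP1991} and \citet{S2007}, among others. For non-classical errors the leading result is that of \citet{HS2008}, which is applied to multivariate latent variables by \citet{CHS2010} and \citet{D2023}. It requires distinct values of the true covariates to produce distinct conditional distributions of the outcome. In a continuous regression with two or more mismeasured covariates, this requirement always fails if the outcome is binary, or is scalar with an independent additive disturbance. Its failure shows only that one method of proof does not apply. To our knowledge, it has not been determined whether the regression function is then identified.

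Our negative results move variation from the true covariates into the errors. A transfer of this kind, of a Gaussian component, underlies the failure of identification in linear models without instruments \citep{R1950,BM2021}. The transfer used here needs no normality and is invisible to instruments. After making it, we relabel the latent variable by the conditional mean of its measurement, a device taken from Section~3 of \citet{EZ2024}.

Small-error approximations go back to \citet{WF1982} and \citet{C1991}. \citet{EZ2026} use them for GMM models with several mismeasured variables, where the correction depends on finitely many unknown moments. Curvature is known to bias the fitting of nonlinear functional relationships \citep{AF1988}, and the link between tangential martingales and motion by curvature is developed by \citet{ST2003}. The point made here is that this curvature effect is exactly what instruments leave unidentified.

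Section~\ref{sec:exact} treats errors of any size. Section~\ref{sec:small} treats small errors, and Section~\ref{sec:marg} adds knowledge of the distribution of the true covariates. All proofs are in the Appendix.

\section{Measurement Errors of Any Size}\label{sec:exact}

The outcome is $Y\in\R^k$ and the true covariates are $X^*\in\R^d$, with $k\le d$. The leading case is $k=1$. The researcher knows the distribution of $(Y,X,Z)$, where $X=X^*+\varepsilon$ is the measurement and $Z$ is an instrument of any dimension. The object of interest is
\[
\rho(x)\equiv E[Y|X^*=x].
\]
Correctly measured covariates can be handled by conditioning. A prime denotes transposition, $D$ a Jacobian, and $\nabla^2$ a Hessian. ``Smooth'' means infinitely differentiable.

\begin{wcme}
$Y$ and $X$ are integrable, $E[X|X^*]=X^*$, $X\perp Z\,|\,X^*$, and $E[Y|X^*,X,Z]=\rho(X^*)$.
\end{wcme}

These are the unbiasedness, exclusion, and nondifferential error restrictions of \citet{EZ2024}, written for vectors. A \emph{model} is a joint distribution of $(Y,X,Z,X^*)$. Two models are \emph{observationally equivalent} if they give $(Y,X,Z)$ the same distribution. We mark the objects of a competing model with a dagger, so its true covariates are $X^\dagger$ and its regression function is $\rho^\dagger$. Function $\rho$ is \emph{point identified} in a class of models if $\rho^\dagger=\rho$ for every observationally equivalent model in the class.

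The difficulty already appears in a regression with one unknown coefficient.

\begin{example*}[Interaction]
Let $Y=\beta X_1^*X_2^*+\nu$ and $X_j=\psi_jX_j^*$. Here $\nu$, $(\psi_1,\psi_2)$, and $(X^*,Z)$ are independent, $E[\nu]=0$, and $E[\psi_j]=1$. Given $Z$, let $\log X^*$ be normal with an arbitrary mean and a fixed nonsingular variance. For small $s>0$ we can write $X^*=(U_1e^{\zeta},U_2e^{-\zeta})$, where $\zeta\sim N(0,s^2)$ is independent of $(U,Z)$. Set $X^\dagger=e^{s^2/2}U$. Then
\[
Y=\beta e^{-s^2}X_1^\dagger X_2^\dagger+\nu,\qquad
X_1=\psi_1e^{\zeta-s^2/2}X_1^\dagger,\qquad
X_2=\psi_2e^{-\zeta-s^2/2}X_2^\dagger .
\]
This is a model of the same form, with the same observables and with coefficient $\beta e^{-s^2}$. How strongly $Z$ shifts the mean of $\log X^*$ plays no role.
\end{example*}

For the general result, fix a known open convex set $\Omega\subseteq\R^d$.

\begin{assumption}\label{a:smooth}
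For every $z$, the density $f(\cdot|z)$ of $X^*$ given $Z=z$ is positive and continuous on $\Omega$ and zero elsewhere. Function $\rho$ is smooth on $\Omega$, and $D\rho$ has rank $k$ almost everywhere.
\end{assumption}

A nonempty level set $L_r\equiv\{x\in\Omega:\rho(x)=r\}$ is called \emph{regular} if $D\rho$ has rank $k$ at all of its points. By Sard's theorem, $L_r$ is regular or empty for almost every $r$.

\begin{assumption}[Completeness]\label{a:complete}
If $\eta(X^*)$ is integrable and $E[\eta(X^*)|Z]=0$, then $\eta(X^*)=0$ a.s.
\end{assumption}

This is the usual formulation of a fully relevant instrument \citep{NP2003}.

\begin{assumption}[Overlap]\label{a:overlap}
For every compact $C\subset\Omega$ there is $\kappa<\infty$ such that
\begin{equation}\label{eq:overlap}
0<f(t|z)\le\kappa f(\bar t|z)\qquad\text{for all }t,\bar t\in C\text{ and all }z.
\end{equation}
\end{assumption}

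Overlap prevents the instrument from discriminating arbitrarily well between two given values of $X^*$. Under Assumption~\ref{a:smooth} it holds for every instrument with finitely many values. It also holds if $Z$ has compact support and $f(t|z)$ is jointly continuous. Remark~\ref{rem:overlap} discusses what happens without it.

For a multi-index $n\in\{0,1,\dots\}^k$ write $\rho^n=\prod_l\rho_l^{n_l}$. Give every vector in $\R^d$ an extra coordinate $x_0\equiv1$.

\begin{assumption}[Range]\label{a:range}
Function $\rho$ is bounded. For all $n$ and $j\in\{0,\dots,d\}$ there is a function $\phi_{nj}$, with $\phi_{0j}(x)=x_j$, such that $E[(1+|Y|)|\phi_{nj}(X)|]<\infty$ and $E[\phi_{nj}(X)|X^*]=\rho(X^*)^nX_j^*$.
\end{assumption}

The researcher does not need to know the functions $\phi_{nj}$. They are similar to the bridge functions of \citet{MGT2018}. Suppose $\rho$ is bounded and $(Y,X)$ has finite second moments. Then Assumption~\ref{a:range} holds in each of the following cases.
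\begin{enumerate}[(a)]
\item $\Omega$ is bounded and $P(\varepsilon=0|X^*)\ge c>1/2$, with the errors otherwise arbitrary. The conditional expectation operator is then within distance $2(1-c)<1$ of the identity in the supremum norm, so it is invertible.
\item $\Omega$ is bounded, $\rho$ is a polynomial, and $\varepsilon$ is independent of $X^*$ with all moments finite. The $\phi_{nj}$ are then polynomials.
\item All derivatives of $\rho$ are bounded, and $\varepsilon$ is independent of $X^*$ with independent Laplace coordinates of scale $c$. Then $\phi_{nj}=\prod_{l\le d}(1-c^2\partial_l^2)(\rho^nx_j)$, where we take $\Omega=\R^d$.
\end{enumerate}
Assumptions~\ref{a:complete} and~\ref{a:overlap} hold together if, for example, $Z$ equals $X^*$ plus independent Laplace noise.

The following is the main result of the paper.

\begin{theorem}\label{th:iff}
In the class of models that satisfy Assumptions WCME and \ref{a:smooth}--\ref{a:range}, $\rho$ is point identified if and only if all of its regular level sets are convex. More precisely, let the true model satisfy Assumptions WCME and~\ref{a:smooth}.
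\begin{enumerate}[(i)]
\item Suppose all regular level sets are convex and Assumption~\ref{a:range} holds. Then $\rho^\dagger=\rho$ in every observationally equivalent model that satisfies Assumptions WCME, \ref{a:smooth}, and~\ref{a:complete}.
\item Suppose some regular level set is not convex and Assumption~\ref{a:overlap} holds. Then some observationally equivalent model satisfies Assumptions WCME, \ref{a:smooth}, and~\ref{a:overlap} and has $\rho^\dagger\ne\rho$. It satisfies each of Assumptions~\ref{a:complete} and~\ref{a:range} whenever the true model does.
\end{enumerate}
\end{theorem}

The condition concerns the sets $\{\rho=r\}$ themselves, not the sets $\{\rho\ge r\}$. When $k=d$, a convex regular level set is a single point, and the condition is a conditional mean version of the one in \citet{HS2008}. When $k<d$, the regression function cannot be injective, and convexity is the exact replacement. Part~(ii) places no restriction on the true error distribution. In particular, it applies when the covariates happen to be measured perfectly but the researcher does not know this.

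For a scalar outcome the condition is very restrictive, and its failure is costly.

\begin{corollary}[Scalar Outcome]\label{cor:scalar}
Let $k=1$, and suppose Assumptions WCME and~\ref{a:smooth} hold.
\begin{enumerate}[(i)]
\item All regular level sets of $\rho$ are convex if and only if all of its level sets are convex. If $\Omega=\R^d$, this holds if and only if $\rho(x)=G(\beta'x)$ for some $\beta\ne0$ and some strictly monotone $G$.
\item Suppose Assumption~\ref{a:overlap} holds, $\nabla\rho(x)\ne0$, and $e'\nabla^2\rho(x)e\ne0$ for some $e\perp\nabla\rho(x)$. Then the values of $\nabla\rho^\dagger(x)$ in the observationally equivalent models described in Theorem~\ref{th:iff}(ii) are dense in $\R^d$.
\end{enumerate}
\end{corollary}

Thus, where a level set is curved, the model does not determine the sign of any marginal effect.

The idea behind part~(ii) of the theorem is as follows. Let $\sigma$ be a map that preserves $\rho$. Overlap lets us represent $X^*$ as a noisy version of another variable $U$, equal to $\sigma(U)$ with a small probability $\theta(U)$ and to $U$ otherwise. Since $\rho(U)=\rho(X^*)$, all exclusion restrictions hold for $U$. Unbiasedness is restored by the change of variables
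\[
X^\dagger\equiv E[X|U]=U+\theta(U)\{\sigma(U)-U\},
\]
which moves each point along a chord of its level set. Every such move preserves $\rho$ only if the level sets contain their chords. Part~(i) rests on the next result, which does not restrict the level sets.

\begin{corollary}[What Is Always Identified]\label{cor:always}
Let $R\equiv\rho(X^*)$. Under Assumptions WCME, \ref{a:smooth}, \ref{a:complete}, and~\ref{a:range}, the joint distribution of $(R,Z)$ and the function $E[X^*|R,Z]$ are point identified.
\end{corollary}

The data therefore reveal averages of $X^*$ over each level set. A convex level set contains these averages, and they pin it down. If $\rho$ is scalar and only quasi-concave, they still give the bound $\rho(E[X^*|R,Z])\ge R$.

\begin{remark}[Stronger Assumptions]
The competing models in Theorem~\ref{th:iff}(ii) inherit two further properties from the true model: independence of $Y-\rho(X^*)$ from $(X^*,X,Z)$, and completeness with $X$ in place of $Z$. Imposing these properties does not restore identification.
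\end{remark}

\begin{remark}[The Role of Overlap]\label{rem:overlap}
Part~(ii) needs some such condition. If $Z=X=X^*$, then Assumption WCME forces $X^\dagger=X$, and every $\rho$ is identified. However, the proof uses \eqref{eq:overlap} on a single compact set $C$, and $\sup_Cf(\cdot|z)/\inf_Cf(\cdot|z)$ is finite for each $z$. So for \emph{any} instrument, identification fails after discarding a set of instrument values of arbitrarily small probability.
\end{remark}

\section{Small Measurement Errors}\label{sec:small}

From now on $k=1$. The competing models of Theorem~\ref{th:iff} contain errors that are rare but not small. We now ask what can be learned when all errors are known to be small, and we drop the completeness and range conditions.

Consider a family of models indexed by small $\tau>0$, each satisfying Assumption WCME with $\varepsilon=\tau\xi$. Call the family \emph{regular} if the following hold. For every $t\in\R^d$, the vector $\xi$ has a mean-zero density $f_\xi(u|t)$ given $X^*=t$, supported in a fixed ball. Functions $\rho(t)$, $f(t|z)$, and $f_\xi(u|t)$ are smooth in $(t,u)\in\R^{2d}$. They and each of their derivatives are bounded, uniformly in $z$ and $\tau$.

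\begin{assumption}\label{a:small}
The true family is regular. Its functions $\rho$, $f(\cdot|z)$, and $f_\xi$, and the distribution of $Z$, do not depend on $\tau$.
\end{assumption}

A \emph{competitor} is a regular family that is observationally equivalent to the true family for every small $\tau$. Its functions may depend on $\tau$. Bounded support and infinite smoothness are stronger than the conditions of \citet{EZ2024}, and the competitors we construct satisfy them too.

Let $\bar Z$ be a function of $Z$ taking each of the values $0,\dots,d$ with positive probability. Let $f_z$ be the density of $X^*$ given $\bar Z=z$, and put $s_z\equiv\nabla\log f_z$. Fix a point $x$.

\begin{assumption}\label{a:rank}
$f_z(x)>0$ for all $z$, the vectors $s_z(x)-s_0(x)$, $z=1,\dots,d$, are linearly independent, and $\nabla\rho(x)\ne0$.
\end{assumption}

The following functions are determined by the distribution of the observables:
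\[
q_z(x)\equiv E[Y|X=x,\bar Z=z],\qquad q(x)\equiv E[Y|X=x],\qquad \widetilde s_z(x)\equiv\nabla\log f_{X|\bar Z}(x|z).
\]
Let the vector $\widetilde w(x)$ solve the $d$ linear equations
\begin{equation}\label{eq:w}
(\widetilde s_z-\widetilde s_0)'\widetilde w=q_z-q_0,\qquad z=1,\dots,d,
\end{equation}
and define
\begin{equation}\label{eq:rhotilde}
\widetilde V\equiv\frac{\widetilde w\widetilde w'}{\widetilde w'\nabla q},\qquad
\widetilde\rho\equiv q_0-\widetilde w'\widetilde s_0-\dv\widetilde w+\tfrac12\tr(\widetilde V\nabla^2q).
\end{equation}
Finally, define the unobserved matrices
\[
V(x)\equiv E[\varepsilon\varepsilon'|X^*=x]\equiv\tau^2\Sigma(x),\qquad
A\equiv V-\frac{V\nabla\rho\,\nabla\rho'V}{\nabla\rho'V\nabla\rho}.
\]
Matrix $A$ is the conditional variance of the residual from projecting $\varepsilon$ on $\nabla\rho'\varepsilon$. It is positive semidefinite and $A\nabla\rho=0$, so it measures the error along the level set.

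\begin{theorem}\label{th:exp}
Under Assumptions~\ref{a:small} and~\ref{a:rank}, as $\tau\to0$,
\begin{align*}
\widetilde w(x)&=V(x)\nabla\rho(x)+O(\tau^3),\\
\rho(x)&=\widetilde\rho(x)+\tfrac12\tr\{A(x)\nabla^2\rho(x)\}+O(\tau^3).
\end{align*}
Both statements also hold for every competitor, with $\rho^\dagger,V^\dagger,A^\dagger$ in place of $\rho,V,A$.
\end{theorem}

When $d=1$ we have $A=0$, and $\widetilde\rho$ coincides with the corrected regression of \citet{EZ2024}. When $d\ge2$, equations~\eqref{eq:w} recover the skedastic matrix only in the direction of $\nabla\rho$, and a term of order $\tau^2$ remains. The question is whether some other use of the data can recover that term.

Let $\cI(x)$ be the closure of the set of all subsequential limits of $\tau^{-2}\{\rho^\dagger(x)-\widetilde\rho(x)\}$, taken over all competitors. This is the identified set for $\rho(x)$, centered and measured on the scale of the naive bias. It contains the true value $\Delta(x)\equiv\frac12\tau^{-2}\tr\{A(x)\nabla^2\rho(x)\}$. Define the \emph{curvature cone}
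\[
\cK(x)\equiv\{e'\nabla^2\rho(x)e:\ e\perp\nabla\rho(x)\},
\]
which is one of $\{0\}$, $(-\infty,0]$, $[0,\infty)$, and $\R$.

One part of the next theorem needs a further assumption. Let $\pi_z(t)\equiv P(\bar Z=z|X^*=t)$ and $\pi\equiv(\pi_1,\dots,\pi_d)'$. Since $\nabla\log(\pi_z/\pi_0)=s_z-s_0$, matrix $D\pi$ is nonsingular near $x$. There we can write $\nabla\rho=\sum_{z=1}^d\gamma_z\nabla\pi_z$ and define $H\equiv\nabla^2\rho-\sum_{z=1}^d\gamma_z\nabla^2\pi_z$.

\begin{assumption}\label{a:nd}
(a) $e'H(x)e\ne0$ for some $e\perp\nabla\rho(x)$. (b) $E\big[|Y-\rho(X^*)|\,\big|X^*,X,Z\big]$ is bounded away from zero, uniformly in $\tau$, when $X^*$ is near $x$.
\end{assumption}

Part~(a) fails only if the level set has exactly zero curvature when drawn in the coordinates $\pi$. Part~(b) says that the regression has a nondegenerate disturbance.

\begin{theorem}\label{th:sharp}
Suppose Assumptions~\ref{a:small} and~\ref{a:rank} hold.
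\begin{enumerate}[(i)]
\item For any instrument that satisfies \eqref{eq:overlap} on a closed ball around $x$,
\[
\Delta(x)+\cK(x)\ \subseteq\ \cI(x)\ \subseteq\ \cK(x).
\]
\item Suppose $Z=\bar Z$ and Assumption~\ref{a:nd} holds. For every positive definite $\Sigma^\dagger$ with $\Sigma^\dagger\nabla\rho(x)=\Sigma(x)\nabla\rho(x)$, some competitor has $V^\dagger(x)=\tau^2\Sigma^\dagger+O(\tau^3)$. Consequently, $\cI(x)=\cK(x)$.
\end{enumerate}
\end{theorem}

There are three cases. If the level set has zero curvature at $x$, then $\widetilde\rho(x)=\rho(x)+O(\tau^3)$, just as with one covariate. If it is saddle-shaped, then $\cI(x)=\R$, and the instrument provides neither an upper nor a lower bound on this scale. If it curves in one direction only, then $\cI(x)$ is a half-line. In particular, a quasi-concave regression function satisfies
\[
\rho(x)\le\widetilde\rho(x)+O(\tau^3).
\]
By part~(ii), this bound cannot be improved with a $(d+1)$-valued instrument. A richer instrument may move the endpoint of the half-line, and we do not determine by how much. By part~(i), it cannot make the set bounded.

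\begin{remark}[Bounds]
The set $\cI(x)$ can be unbounded because regularity fixes only the order of the errors. Suppose it is known that $\tr V(x)\le\bar v$, with $\bar v=O(\tau^2)$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $e'\nabla^2q(x)e$ over $e\perp\nabla q(x)$ with $|e|\le1$. Since $A=V-\widetilde V+O(\tau^3)$, Theorem~\ref{th:exp} places $\rho(x)$ within $O(\tau^3)$ of the interval $\widetilde\rho(x)+\frac12\{\bar v-\tr\widetilde V(x)\}[\lambda_-,\lambda_+]$.
\end{remark}

\begin{remark}[Restrictions That Restore Identification]
Any information that determines $V$ from $V\nabla\rho$ removes the remaining term. If the errors in different covariates are known to be conditionally uncorrelated and no partial derivative of $\rho$ vanishes, then $V_{jj}=\widetilde w_j/\partial_jq+O(\tau^3)$. Alternatively, Theorem~\ref{th:exp} can be applied to each of $d$ outcomes with linearly independent gradients. In both cases $\rho(x)$ is identified up to $O(\tau^3)$.
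\end{remark}

\section{Known Distribution of the True Covariates}\label{sec:marg}

\citet{EZ2024} point out that the distribution of a true covariate may be available from administrative sources even when individual records cannot be linked to the survey. They use it to fix the scale of the latent variable. Under Assumption WCME the scale is already fixed, and the same information can serve another purpose.

Let $f$ be the unconditional density of the vector $X^*$. The density of $X$ satisfies
\[
f_X=f+\tfrac12\textstyle\sum_{j,l}\partial_j\partial_l(fV_{jl})+O(\tau^3).
\]
When $d=2$, matrix $V$ has three distinct entries. The instrument supplies two equations for them, and a known $f$ supplies a third. The third is a degenerate partial differential equation, so counting equations does not settle the matter. Nevertheless, the solution is unique.

\begin{theorem}\label{th:marg}
Let $d=2$. Suppose Assumption~\ref{a:small} holds, and Assumption~\ref{a:rank} holds on a dense subset of $\{f>0\}$. Consider any competitor whose true covariates have density $f$. Then at every $x$ with $f(x)>0$, as $\tau\to0$,
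\[
V^\dagger(x)=V(x)+o(\tau^2)\qquad\text{and}\qquad\rho^\dagger(x)=\rho(x)+o(\tau^2).
\]
\end{theorem}

A three-valued instrument and the distribution of the true covariates thus identify the whole leading bias. The errors may be heteroskedastic and correlated in an unknown way, and the level sets may have any shape. The conclusion also covers the points at which the rank condition fails, such as the maxima of $\rho$. The proof uses the fact that the level sets are curves, and we make no claim for $d\ge3$.

\begin{thebibliography}{99}
\bibitem[Amemiya and Fuller(1988)]{AF1988} Amemiya, Y. and W. A. Fuller (1988): ``Estimation for the Nonlinear Functional Relationship,'' \emph{Annals of Statistics}, 16, 147--160.
\bibitem[Ben-Moshe(2021)]{BM2021} Ben-Moshe, D. (2021): ``Identification of Linear Regressions with Errors in All Variables,'' \emph{Econometric Theory}, 37, 633--663.
\bibitem[Chesher(1991)]{C1991} Chesher, A. (1991): ``The Effect of Measurement Error,'' \emph{Biometrika}, 78, 451--462.
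\bibitem[Cunha et~al.(2010)]{CHS2010} Cunha, F., J. J. Heckman, and S. M. Schennach (2010): ``Estimating the Technology of Cognitive and Noncognitive Skill Formation,'' \emph{Econometrica}, 78, 883--931.
\bibitem[Deaner(2023)]{D2023} Deaner, B. (2023): ``Controlling for Latent Confounding with Triple Proxies,'' arXiv:2204.13815.
\bibitem[Evdokimov and Zeleneev(2024)]{EZ2024} Evdokimov, K. S. and A. Zeleneev (2024): ``Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables,'' arXiv:2403.11309.
\bibitem[Evdokimov and Zeleneev(2026)]{EZ2026} Evdokimov, K. S. and A. Zeleneev (2026): ``Simple Estimation of Semiparametric Models with Measurement Errors,'' arXiv:2306.14311.
\bibitem[Hartman and Nirenberg(1959)]{HN1959} Hartman, P. and L. Nirenberg (1959): ``On Spherical Image Maps Whose Jacobians Do Not Change Sign,'' \emph{American Journal of Mathematics}, 81, 901--920.
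\bibitem[Hausman et~al.(1991)]{HINP1991} Hausman, J. A., H. Ichimura, W. K. Newey, and J. L. Powell (1991): ``Identification and Estimation of Polynomial Errors-in-Variables Models,'' \emph{Journal of Econometrics}, 50, 273--295.
\bibitem[Hu and Schennach(2008)]{HS2008} Hu, Y. and S. M. Schennach (2008): ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.
\bibitem[Miao et~al.(2018)]{MGT2018} Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018): ``Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder,'' \emph{Biometrika}, 105, 987--993.
\bibitem[Newey and Powell(2003)]{NP2003} Newey, W. K. and J. L. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71, 1565--1578.
\bibitem[Reiers{\o}l(1950)]{R1950} Reiers{\o}l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18, 375--389.
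\bibitem[Schennach(2007)]{S2007} Schennach, S. M. (2007): ``Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models,'' \emph{Econometrica}, 75, 201--239.
\bibitem[Schennach(2022)]{S2022} Schennach, S. M. (2022): ``Measurement Systems,'' \emph{Journal of Economic Literature}, 60, 1223--1263.
\bibitem[Soner and Touzi(2003)]{ST2003} Soner, H. M. and N. Touzi (2003): ``A Stochastic Representation for Mean Curvature Type Geometric Flows,'' \emph{Annals of Probability}, 31, 1145--1165.
\bibitem[Wolter and Fuller(1982)]{WF1982} Wolter, K. M. and W. A. Fuller (1982): ``Estimation of Nonlinear Errors-in-Variables Models,'' \emph{Annals of Statistics}, 10, 539--548.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

For a diffeomorphism $\sigma$, let $\sigma_\#\eta\equiv(\eta/|\det D\sigma|)\circ\sigma^{-1}$, extended by zero. This is the image of the density $\eta$ under $\sigma$. We use Hadamard's theorem in the following form: a smooth map of $\R^d$ that has a nonsingular Jacobian everywhere and equals the identity outside a compact set is a diffeomorphism.

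\subsection{Proof of Theorem~\ref{th:iff}}

We first establish three lemmas. The first is also used in the proof of Theorem~\ref{th:sharp}.

\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{l:jump}
Consider a model that satisfies Assumption WCME and whose densities $f(\cdot|z)$ are continuous and satisfy \eqref{eq:overlap} on a compact set $C$. Let $\theta\ge0$ be a nonzero smooth function supported in $C$. Let $\sigma$ be a smooth diffeomorphism from a neighborhood of $\supp\theta$ onto an open set, with $\rho\circ\sigma=\rho$, $\sigma(\supp\theta)\subseteq C$, and $|\det D\sigma|\ge1/J$ on $\supp\theta$. Suppose that $\sup\theta\le1/\{4\kappa(1+J)\}$ and that
\[
\mu(t)\equiv t+\theta(t)\{\sigma(t)-t\}
\]
is a diffeomorphism of $\R^d$. Put $\cJ\eta\equiv\sigma_\#(\theta\eta)-\theta\eta$.
\begin{enumerate}[(i)]
\item On an enlarged probability space there is a vector $U$ with density $g(\cdot|z)\equiv\sum_{n\ge0}(-\cJ)^nf(\cdot|z)$ given $Z=z$, and with $U\perp(Y,X)\,|\,(X^*,Z)$. Given $(U,Z)$, the vector $X^*$ equals $\sigma(U)$ with probability $\theta(U)$ and equals $U$ otherwise.
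\item With $X^\dagger\equiv\mu(U)$, the distribution of $(Y,X,Z,X^\dagger)$ satisfies Assumption WCME with $\rho^\dagger=\rho\circ\mu^{-1}$.
\item The new model inherits each of Assumptions~\ref{a:smooth}--\ref{a:range}, completeness with $X$ in place of $Z$, and independence of $Y-\rho(X^*)$ from $(X^*,X,Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Function $\cJ\eta$ is supported in $C$, integrates to zero, and satisfies $\sup|\cJ\eta|\le(4\kappa)^{-1}\sup_C|\eta|$. Since $\kappa\ge1$, the series converges uniformly and
\[
|g(\cdot|z)-f(\cdot|z)|\le\frac1{3\kappa}\sup_Cf(\cdot|z)\,1_C\le\tfrac13f(\cdot|z).
\]
Thus $g(\cdot|z)$ is a probability density, and $(I+\cJ)g(\cdot|z)=f(\cdot|z)$. The left side of this equation is the density of a draw from $g(\cdot|z)$ after the random move described in the lemma. Drawing $Z$, then $U$, and then making the move therefore reproduces the distribution of $(Z,X^*)$. On the original space, generate $U$ from the resulting conditional distribution given $(X^*,Z)$, using independent randomization.

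(ii) By construction, $X\perp(U,Z)\,|\,X^*$ and $X^*\perp Z\,|\,U$. Hence $X\perp Z\,|\,U$ and $E[X|U]=E[X^*|U]=\mu(U)$. Also $E[Y|U,X^*,X,Z]=\rho(X^*)=\rho(U)=\rho^\dagger(X^\dagger)$. Conditioning on $U$ is the same as conditioning on $X^\dagger$.

(iii) The map $\mu$ is the identity outside $C\subset\Omega$, so it maps $\Omega$ onto itself. Assumptions~\ref{a:smooth} and~\ref{a:overlap} follow, because the new densities are $\mu_\#g(\cdot|z)$, and $g(\cdot|z)$ is continuous with $\frac23\le g/f\le\frac43$. Assumption~\ref{a:range} holds with the same functions, since
\[
E[\phi_{nj}(X)|U]=E[\rho(X^*)^nX_j^*|U]=\rho^\dagger(X^\dagger)^nX_j^\dagger .
\]

For completeness, let $\eta(U)$ be integrable with $E[\eta(U)|Z]=0$. By \eqref{eq:overlap}, the unconditional densities $f$ of $X^*$ and $g$ of $U$ are bounded above and away from zero on $C$. They coincide outside $C$. The operator $\cJ^*\eta\equiv\theta(\eta\circ\sigma-\eta)$ has norm at most $1/4$ on $L^1(C)$. Hence $\bar\eta\equiv\sum_{n\ge0}(-\cJ^*)^n\eta$ is well defined, $\bar\eta(X^*)$ is integrable, and
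\[
E[\bar\eta(X^*)|U,Z]=(I+\cJ^*)\bar\eta(U)=\eta(U).
\]
So $E[\bar\eta(X^*)|Z]=0$. This gives $\bar\eta(X^*)=0$ and then $\eta(U)=0$.

If instead $E[\eta(U)|X]=0$, completeness with $X$ gives $E[\eta(U)|X^*]=0$, that is, $(I+\cJ)(\eta g)=0$. Since $\cJ$ has norm at most $2\sup\theta<1$ on $L^1$, we get $\eta g=0$. Finally, $Y-\rho^\dagger(X^\dagger)=Y-\rho(X^*)$, and $U$ is a function of $(X^*,Z)$ and independent noise. This proves the last claim.
\end{proof}

\begin{lemma}\label{l:grad}
Suppose Assumptions WCME, \ref{a:smooth}, and~\ref{a:overlap} hold. Let $a\ne b$ be points of $\Omega$ with $\rho(a)=\rho(b)$ at which $D\rho$ has rank $k$. Put $h\equiv b-a$, and let $v\in\R^d$ satisfy $1+v'h>0$. Then there is a sequence of models as in Lemma~\ref{l:jump} along which
\[
D\rho^\dagger(a)\to D\rho(a)(I+hv')^{-1}.
\]
\end{lemma}

\begin{proof}
Complete $\rho$ to a local coordinate system $\Theta_a$ near $a$ by adding $d-k$ affine functions that vanish at $a$. Define $\Theta_b$ in the same way. Then $\sigma\equiv\Theta_b^{-1}\circ\Theta_a$ is a diffeomorphism near $a$ with $\sigma(a)=b$ and $\rho\circ\sigma=\rho$. Let $C\subset\Omega$ be the union of two closed balls around $a$ and $b$.

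There is a smooth compactly supported $\psi\ge0$ with $\psi(0)=1$, $\nabla\psi(0)=v$, and $1+h'\nabla\psi>0$ everywhere. To see this, use linear coordinates in which $h$ is the first basis vector, and choose $c\in(0,1)$ with $v'h>-c$. Take $\psi=\psi_1(y_1)\psi_2(y_2,\dots,y_d)$, where both factors are nonnegative, compactly supported, and equal to one at the origin with the required derivatives there. They can be chosen so that the derivative of $\psi_1$ exceeds $-c$ and $\psi_2\le1/c$.

The map $F(y)\equiv y+\psi(y+h)h$ has Jacobian determinant $1+h'\nabla\psi(y+h)>0$, so it is a diffeomorphism. It satisfies $F(-h)=0$ and $DF(-h)=I+hv'$. For small $\delta>0$ put $\theta(t)\equiv\delta\psi((t-a)/\delta+h)$. Then
\[
F_\delta(y)\equiv\delta^{-1}\{\mu(a+\delta y)-a\}=y+\psi(y+h)\{\sigma(a+\delta y)-a-\delta y\}
\]
is the identity outside a fixed compact set, and $F_\delta\to F$ in $C^1$ as $\delta\to0$. So $\mu$ is a diffeomorphism for small $\delta$, and Lemma~\ref{l:jump} applies. Moreover, $y_\delta\equiv F_\delta^{-1}(0)\to-h$, and $D\rho^\dagger(a)=D\rho(a+\delta y_\delta)DF_\delta(y_\delta)^{-1}$.
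\end{proof}

\begin{lemma}\label{l:geom}
For a regular level set $L$, the following are equivalent: (a) $L$ is convex; (b) $D\rho(a)(b-a)=0$ for all $a,b\in L$; (c) $L$ is the intersection of $\Omega$ with an affine subspace of dimension $d-k$.
\end{lemma}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b). Under (b), fix $a\in L$ and let $N\equiv a+\ker D\rho(a)$. Then $L$ is a $(d-k)$-dimensional submanifold contained in $N$, so it is open in $N\cap\Omega$. It is also closed in $N\cap\Omega$, which is connected. Hence $L=N\cap\Omega$.
\end{proof}

\subsubsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{th:iff}(ii)]
By Lemma~\ref{l:geom}, some regular level set contains points $a$ and $b=a+h$ with $D\rho(a)h\ne0$. Apply Lemma~\ref{l:grad} with $v=h$. Then $D\rho^\dagger(a)h\to D\rho(a)h/(1+|h|^2)$, so eventually $\rho^\dagger\ne\rho$. Lemma~\ref{l:jump} gives the other claims.
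\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}(i) and Corollary~\ref{cor:always}]
Let $R\equiv\rho(X^*)$ and $R^\dagger\equiv\rho^\dagger(X^\dagger)$.

\textbf{1.} Let $\eta_{nj}(X^\dagger)\equiv E[\phi_{nj}(X)|X^\dagger]$, and let $1_l$ be the $l$th unit multi-index. The variable $W\equiv\phi_{n+1_l,j}(X)-Y_l\phi_{nj}(X)$ is an integrable function of the observables. By Assumption WCME,
\[
E[W|X^\dagger,Z]=\eta_{n+1_l,j}(X^\dagger)-R_l^\dagger\,\eta_{nj}(X^\dagger).
\]
The same calculation in the true model gives zero, so $E[W|Z]=0$. By completeness in the competing model, the right side vanishes. Since $\eta_{0j}(X^\dagger)=X_j^\dagger$, induction gives $\eta_{nj}(X^\dagger)=(R^\dagger)^nX_j^\dagger$. Therefore
\[
E[R^nX_j^*|Z]=E[\phi_{nj}(X)|Z]=E[(R^\dagger)^nX_j^\dagger|Z]\qquad\text{for all }n,j.
\]
Taking $j=0$ shows that $R^\dagger$ has the moments of a bounded vector, so it is bounded. For any Borel set $B$, the finite signed measures $E[1\{R\in\cdot\,,Z\in B\}X_j^*]$ and $E[1\{R^\dagger\in\cdot\,,Z\in B\}X_j^\dagger]$ have compact supports and equal moments. Hence they coincide, and
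\begin{equation}\label{eq:ident}
E[\eta(R,Z)X_j^*]=E[\eta(R^\dagger,Z)X_j^\dagger],\qquad j=0,\dots,d,
\end{equation}
for every bounded Borel function $\eta$. This proves Corollary~\ref{cor:always}.

\textbf{2.} Let $\mathcal R$ be the set of $r$ for which $L_r$ is regular. It is a Borel set, because $\rho(\Omega)$ and the set of critical values are $\sigma$-compact. Since $D\rho$ has rank $k$ almost everywhere, the distribution of $R$ is absolutely continuous. By Sard's theorem and \eqref{eq:ident}, $P(R^\dagger\in\mathcal R)=P(R\in\mathcal R)=1$.

For $r\in\mathcal R$ pick $a\in L_r$. Let $\Pi(r)$ be the orthogonal projection on the row space of $D\rho(a)$, and let $\beta(r)\equiv\Pi(r)a$. By Lemma~\ref{l:geom}, neither depends on the choice of $a$, and
\[
L_r=\{t\in\Omega:\Pi(r)t=\beta(r)\}.
\]
Both are continuous on $\mathcal R$, because $\rho$ has a continuous local right inverse at each of its regular points. Define
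\[
\Lambda(r,t)\equiv1\{r\in\mathcal R\}\,\frac{\Pi(r)t-\beta(r)}{1+|\beta(r)|},
\]
which is affine in $t$ with bounded Borel coefficients. We have $\Lambda(R,X^*)=0$, so \eqref{eq:ident} gives $E[\Lambda(R^\dagger,X^\dagger)|Z]=0$. Now $\Lambda(R^\dagger,X^\dagger)$ is an integrable function of $X^\dagger$, so it vanishes by completeness. Thus $X^\dagger\in L_{R^\dagger}$, that is, $\rho(X^\dagger)=\rho^\dagger(X^\dagger)$ a.s. Continuity and the positive density of $X^\dagger$ give $\rho^\dagger=\rho$ on $\Omega$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scalar}}

\begin{proof}
(i) Suppose the regular level sets are convex. If some level set is not convex, there are $a$, $b$, and a point $t$ between them with $\rho(a)=\rho(b)\ne\rho(t)$. By Sard's theorem, there is a regular value $r$ strictly between $\rho(a)$ and $\rho(t)$. Then $L_r$ meets the segment on both sides of $t$ but does not contain $t$, a contradiction.

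If $\Omega=\R^d$, the regular level sets are disjoint hyperplanes by Lemma~\ref{l:geom}, so they have a common normal $\beta$. If $\rho$ were not constant on some hyperplane with this normal, it would take a regular value there. The corresponding level set would then be that very hyperplane, a contradiction. So $\rho(x)=G(\beta'x)$. The level sets of $G$ are intervals, and they are single points because $\nabla\rho\ne0$ almost everywhere. Hence $G$ is strictly monotone. The converse statements are immediate.

(ii) Take any $\gamma\in\R^d$ with $\gamma'e\ne0$. Such vectors are dense. Let $s\mapsto x+h(s)$ be a smooth curve in the level set through $x$ with $h(s)=se+O(s^2)$. Then
\[
\nabla\rho(x)'h(s)=-\tfrac12s^2e'\nabla^2\rho(x)e+O(|s|^3),\qquad\gamma'h(s)=s\gamma'e+O(s^2).
\]
Choose a small $s$ for which these two numbers are nonzero and have the same sign, and $\nabla\rho(x+h(s))\ne0$. Put $h=h(s)$ and $v=\{\nabla\rho(x)-\gamma\}/\gamma'h$. Then $1+v'h=\nabla\rho(x)'h/\gamma'h>0$ and $\gamma'(I+hv')=\nabla\rho(x)'$. Lemma~\ref{l:grad} gives $\nabla\rho^\dagger(x)\to\gamma$.
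\end{proof}

\subsection{Proof of Theorem~\ref{th:exp}}

In the remaining proofs $\dot x$ is the point of interest and $x$ is a variable. We write $O_x(\tau^p)$ for a function that is $O(\tau^p)$ together with each of its derivatives, uniformly on the region considered. The next lemma is the multivariate form of the expansions in \citet{C1991} and \citet{EZ2024}.

\begin{lemma}\label{l:exp}
In any regular family,
\begin{equation}\label{eq:fexp}
f_{X|\bar Z}(\cdot|z)=f_z+\tfrac12\textstyle\sum_{j,l}\partial_j\partial_l(f_zV_{jl})+O_x(\tau^3).
\end{equation}
Let $w\equiv V\nabla\rho$. On any set where $f_z$ is bounded away from zero uniformly in $\tau$,
\begin{equation}\label{eq:qexp}
q_z=\rho+w's_z+\dv w-\tfrac12\tr(V\nabla^2\rho)+O_x(\tau^3).
\end{equation}
The same statements hold without conditioning on $\bar Z$.
\end{lemma}

\begin{proof}
For $\eta\in\{f_z,\rho f_z\}$, let $T\eta(x)\equiv\int\eta(x-\tau u)f_\xi(u|x-\tau u)\,du$. Expand $t\mapsto\eta(t)f_\xi(u|t)$ to second order around $x$ and integrate over the bounded range of $u$. The first-order term vanishes because $\xi$ has conditional mean zero. The remainder is $O_x(\tau^3)$ by regularity. Hence
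\[
T\eta=\eta+\tfrac12\textstyle\sum_{j,l}\partial_j\partial_l(\eta V_{jl})+O_x(\tau^3).
\]
By Assumption WCME, $f_{X|\bar Z}(\cdot|z)=Tf_z$ and $q_z=T(\rho f_z)/Tf_z$. The product rule gives
\[
T(\rho f_z)-\rho Tf_z=\dv(f_zw)-\tfrac12f_z\tr(V\nabla^2\rho)+O_x(\tau^3).
\]
Dividing by $Tf_z=f_z+O_x(\tau^2)$ proves \eqref{eq:qexp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Work on a small ball around $\dot x$. Lemma~\ref{l:exp} gives $\widetilde s_z=s_z+O_x(\tau^2)$, $q=\rho+O_x(\tau^2)$, and, since $w=O_x(\tau^2)$,
\[
q_z-q_0=(\widetilde s_z-\widetilde s_0)'w+O_x(\tau^3).
\]
The matrix of system \eqref{eq:w} is uniformly nonsingular, so $\widetilde w=w+O_x(\tau^3)$. Because $f_\xi$ is bounded and has bounded support, the eigenvalues of $\tau^{-2}V$ are bounded away from zero. So is $\tau^{-2}w'\nabla\rho$. It follows that $\widetilde V=V-A+O(\tau^3)$. Substituting these results and \eqref{eq:qexp} with $z=0$ into \eqref{eq:rhotilde} yields $\widetilde\rho=\rho-\frac12\tr(A\nabla^2\rho)+O(\tau^3)$.

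For a competitor, \eqref{eq:fexp} applied to both families gives $f_z^\dagger=f_z+O_x(\tau^2)$. Then \eqref{eq:qexp} gives
\begin{equation}\label{eq:close}
\rho^\dagger=\rho+O_x(\tau^2)\qquad\text{near }\dot x.
\end{equation}
So the competitor satisfies Assumption~\ref{a:rank} uniformly for small $\tau$, and the preceding argument applies to it.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}[Proof of Part (i)]
Consider a competitor and a sequence along which $\tau^{-2}\{\rho^\dagger(\dot x)-\widetilde\rho(\dot x)\}$ converges. Along a subsequence, $\tau^{-2}A^\dagger(\dot x)$ converges to a positive semidefinite matrix $\bar A$. By \eqref{eq:close}, $\bar A\nabla\rho(\dot x)=0$, so $\bar A$ is a sum of matrices $ee'$ with $e\perp\nabla\rho(\dot x)$. By Theorem~\ref{th:exp}, the limit is $\frac12\tr\{\bar A\nabla^2\rho(\dot x)\}$. It belongs to $\cK(\dot x)$, which is a closed convex cone. This proves the second inclusion.

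For the first inclusion, fix $e\perp\nabla\rho(\dot x)$. Let $\Theta$ be a smooth coordinate system near $\dot x$ whose first coordinate is $\rho$. Let $C$ be a closed ball around $\dot x$ inside its domain on which \eqref{eq:overlap} holds. The vector $\bar e\equiv D\Theta(\dot x)e$ has first coordinate zero, so
\[
\sigma(t)\equiv\Theta^{-1}(\Theta(t)+\tau\bar e)
\]
preserves $\rho$. Write $\sigma(t)=t+\tau h(t)$. Then $h=O_x(1)$ and $h(\dot x)=e+O(\tau)$. Let $\lambda\equiv1/(12\kappa)$. Take a smooth $\theta$ supported in the interior of $C$, with $0\le\theta\le\lambda$ and $\theta=\lambda$ near $\dot x$. For small $\tau$, Lemma~\ref{l:jump} applies with $J=2$ and $\mu(t)=t+\tau\theta(t)h(t)$.

We check that the resulting family is regular. In the coordinates $\Theta$, the operator $\cJ$ takes the form $\eta\mapsto(\bar\theta\eta)(\cdot-\tau\bar e)-\bar\theta\eta$, where $\bar\theta\equiv\theta\circ\Theta^{-1}$. Hence, for $n\ge1$, $\Theta_\#\cJ^nf(\cdot|z)$ is a signed sum of $2^n$ products. Each consists of $n-1$ translates of $\bar\theta$ and one translate of $\bar\theta\,\Theta_\#f(\cdot|z)$. Its derivatives of order $m$ are therefore bounded by $c_mn^m(2\lambda)^n$, uniformly in $z$ and $\tau$. These bounds are summable, so $g(\cdot|z)$ and $\mu_\#g(\cdot|z)$ are $O_x(1)$. So is $\rho\circ\mu^{-1}$. The density of $(X-X^\dagger)/\tau$ given $U=t$ is
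\[
\{1-\theta(t)\}f_\xi\big(u+\theta(t)h(t)\,\big|\,t\big)+\theta(t)f_\xi\big(u-\{1-\theta(t)\}h(t)\,\big|\,\sigma(t)\big),
\]
which has the required support and smoothness.

Finally, let $t=\mu^{-1}(\dot x)=\dot x+O(\tau)$. Then
\[
\dot x=(1-\lambda)t+\lambda\sigma(t),\qquad\rho^\dagger(\dot x)=(1-\lambda)\rho(t)+\lambda\rho(\sigma(t)).
\]
Expanding $\rho$ around $\dot x$ gives
\[
\rho^\dagger(\dot x)-\rho(\dot x)=\tfrac12\lambda(1-\lambda)\tau^2e'\nabla^2\rho(\dot x)e+O(\tau^3).
\]
The length of $e$ is arbitrary, so every point of $\Delta(\dot x)+\cK(\dot x)$ is attained.
\end{proof}

\begin{proof}[Proof of Part (ii)]
The construction in Part~(i) can only add error variance. To be able to remove variance as well, we change the distribution of the latent variable given $X=x$, for each $x$ separately, while matching $2d+2$ moments exactly.

\textbf{1. An approximate solution.} Let $\Pi(x)$ be the orthogonal projection on $\nabla\rho(x)^\perp$. For $\delta\in(0,1)$ put
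\[
S(x)\equiv\Sigma(x)+(1-\delta)^{-1}\Pi(x)\{\Sigma^\dagger-\Sigma(\dot x)\}\Pi(x).
\]
Then $S\nabla\rho=\Sigma\nabla\rho$ and $\delta\Sigma(\dot x)+(1-\delta)S(\dot x)=\Sigma^\dagger$. Fix $\delta$ so small that $S(\dot x)$ is positive definite.

Choose closed balls $B_1\subset B_2\subset B_3$ centered at $\dot x$, with strictly increasing radii, and an open ball $B_\xi$ in the space of $u$. Take them so that Assumptions~\ref{a:rank} and~\ref{a:nd} hold throughout $B_3$, $S$ is positive definite on $B_3$, and $f_\xi(u|t)$ is bounded away from zero for $u\in B_\xi$ and $t\in B_3$. Let $\chi$ be smooth and supported in $B_1$, with $0\le\chi\le\chi(\dot x)=1-\delta$. Let $f_S(\cdot|x)$ be the density of $S(x)^{1/2}\zeta_0$, where $\zeta_0$ has a smooth compactly supported density with mean zero and identity variance.

The true density of $(X,\xi)$ is $p(x,u)=f(x-\tau u)f_\xi(u|x-\tau u)$. Define
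\[
p^0(x,u)\equiv\{1-\chi(x)\}p(x,u)+\chi(x)f(x)f_S(u|x),
\]
\[
\alpha\equiv-\tfrac12\chi\tr\{H(S-\Sigma)\},\qquad\bar\rho\equiv\rho+\tau^2\alpha .
\]
All relevant values of $u$ lie in a fixed bounded set. Writing $t=x-\tau u$, we seek a density $p^\dagger$ close to $p^0$ such that, for every $x$,
\begin{equation}\label{eq:match}
\int(1,\pi,\bar\rho\pi,\bar\rho)(t)\,p^\dagger(x,u)\,du=\int(1,\pi,\rho\pi,\rho)(t)\,p(x,u)\,du .
\end{equation}
For $x\notin B_2$ and small $\tau$ we have $\bar\rho(t)=\rho(t)$, so we set $p^\dagger=p$ there.

\textbf{2. Exact matching.} For $x\in B_2$ define the $(2d+2)$-vector $\bar\Psi=(1,\bar\Psi_1,\bar\Psi_2,\bar\Psi_3)$ by
\begin{align*}
\bar\Psi_1&\equiv\tau^{-1}D\pi(x)^{-1}\{\pi(x)-\pi(t)\},\\
\bar\Psi_2&\equiv\tau^{-1}\{\rho(x)-\bar\rho(t)\}\bar\Psi_1,\\
\bar\Psi_3&\equiv\tau^{-2}\big[\bar\rho(t)-\rho(x)-\gamma(x)'\{\pi(t)-\pi(x)\}\big].
\end{align*}
Define $\Psi$ in the same way with $\rho(t)$ in place of $\bar\rho(t)$. For given $(x,\tau)$, one and the same invertible linear map sends $(1,\pi,\bar\rho\pi,\bar\rho)(t)$ to $\bar\Psi$ and $(1,\pi,\rho\pi,\rho)(t)$ to $\Psi$. So \eqref{eq:match} is equivalent to $\int\bar\Psi p^\dagger du=\int\Psi p\,du$.

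By Taylor's formula with integral remainder and the definition of $\gamma$, both vectors extend smoothly in $(x,u,\tau)$ to $\tau=0$. At $\tau=0$,
\begin{equation}\label{eq:limit}
\bar\Psi=\Big(1,\ u,\ \{\nabla\rho(x)'u\}u,\ \tfrac12u'H(x)u+\alpha(x)\Big),
\end{equation}
and $\Psi$ is the same without $\alpha$. The discrepancy $\varrho(x,\tau)\equiv\int\Psi p\,du-\int\bar\Psi p^0du$ is therefore smooth, and
\[
\varrho(\cdot,0)=f\cdot\Big(0,\ 0,\ \chi(\Sigma-S)\nabla\rho,\ \tfrac12\chi\tr\{H(\Sigma-S)\}-\alpha\Big)=0 .
\]
Hence $\varrho=O_x(\tau)$. Also, $\varrho$ vanishes outside an $O(\tau)$ neighborhood of $B_1$.

The components of \eqref{eq:limit} are linearly independent polynomials in $u$. Indeed, the quadratic part of a linear combination has the form $(\nabla\rho'u)(c'u)+c_0u'Hu$. If this vanishes, restricting it to $u\perp\nabla\rho$ gives $c_0=0$ by Assumption~\ref{a:nd}(a), and then $c=0$. The remaining components $1,u$ are independent.

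Let $\omega\ge0$ be a nonzero smooth function supported in $B_\xi$. By the independence just shown, the matrix $\Gamma(x,\tau)\equiv\int\bar\Psi\bar\Psi'\omega\,du$ is uniformly nonsingular on $B_2$ for small $\tau$. For $x\in B_2$ set
\[
p^\dagger\equiv p^0+\omega\,\bar\Psi'\Gamma^{-1}\varrho .
\]
Then \eqref{eq:match} holds exactly. The correction is $O(\tau)$ with all of its derivatives, and it vanishes near the boundary of $B_2$. On its support, $p^0\ge\delta p$ is bounded away from zero. Thus $p^\dagger$ is a smooth probability density for small $\tau$.

\textbf{3. The observables.} Draw $(X,\zeta)$ from $p^\dagger$ and set $U\equiv X-\tau\zeta$. Given $(U,X)$, let $Z=z$ with probability $\pi_z(U)$. By \eqref{eq:match}, $(X,Z)$ has its true distribution, and
\begin{equation}\label{eq:mean}
E[\bar\rho(U)|X,Z]=q_Z(X).
\end{equation}
On $\{X\notin B_2\}$, the vector $(U,X,Z)$ is distributed as $(X^*,X,Z)$. There we draw $Y$ from its true conditional distribution given these three variables. Its mean is $\rho(U)=\bar\rho(U)$.

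For $x\in B_2$, let $Q$ be the true distribution of $Y$ given $X=x$ and $Z=z$. Write $q_z=q_z(x)$ and
\[
\ell(y)\equiv\frac{\operatorname{sgn}(y-q_z)-\int\operatorname{sgn}(y-q_z)\,dQ}{\int|y-q_z|\,dQ}.
\]
Then $\int\ell\,dQ=0$ and $\int y\ell\,dQ=1$. Function $\ell$ is uniformly bounded by Assumption~\ref{a:nd}(b), because $\rho(X^*)-q_Z(X)=O(\tau)$ uniformly. Given $(U,X,Z)$, draw $Y$ from
\[
\big[1+\{\bar\rho(U)-q_Z(X)\}\ell(y)\big]\,Q(dy).
\]
Since $\bar\rho(U)-q_Z(X)=O(\tau)$ uniformly, this is a probability distribution for small $\tau$. Its mean is $\bar\rho(U)$, and by \eqref{eq:mean} it averages to $Q$ given $(X,Z)$. So $(Y,X,Z)$ has exactly its true distribution, $X\perp Z\,|\,U$, and $E[Y|U,X,Z]=\bar\rho(U)$.

\textbf{4. Relabeling.} The density of $(U,\zeta)$ is $p^\dagger(t+\tau u,u)$. Outside an $O(\tau)$ neighborhood of $B_1$ it equals $f(t)f_\xi(u|t)$. For $t\in B_3$ it equals
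\[
f(t)\big[\{1-\chi(t)\}f_\xi(u|t)+\chi(t)f_S(u|t)\big]
\]
plus a term that is $O(\tau)$ with all of its derivatives. Since $f$ is bounded away from zero on $B_3$, the densities of $U$ given $Z$ and of $\zeta$ given $U$ have uniformly bounded derivatives of every order. Moreover, $m(t)\equiv E[\zeta|U=t]$ is $O_x(\tau)$ and supported in $B_2$, and
\[
\operatorname{Var}(\zeta|U=t)=\{1-\chi(t)\}\Sigma(t)+\chi(t)S(t)+O(\tau).
\]
So $\mu(t)\equiv t+\tau m(t)$ is a diffeomorphism for small $\tau$. Setting $X^\dagger\equiv\mu(U)$, $\xi^\dagger\equiv\zeta-m(U)$, and $\rho^\dagger\equiv\bar\rho\circ\mu^{-1}$ gives a competitor with $V^\dagger(\dot x)=\tau^2\Sigma^\dagger+O(\tau^3)$.

\textbf{5. The identified set.} Let $e\perp\nabla\rho(\dot x)$ and $c>0$. The matrix
\[
\Sigma^\dagger=\Sigma(\dot x)-\tau^{-2}A(\dot x)+2ee'+c\,\Pi(\dot x)
\]
does not depend on $\tau$, is positive definite, and satisfies $\Sigma^\dagger\nabla\rho(\dot x)=\Sigma(\dot x)\nabla\rho(\dot x)$. Its competitor has $\tau^{-2}A^\dagger(\dot x)\to2ee'+c\,\Pi(\dot x)$. Applying Theorem~\ref{th:exp} and letting $c\to0$ shows that $e'\nabla^2\rho(\dot x)e\in\cI(\dot x)$. Together with Part~(i), this gives $\cI(\dot x)=\cK(\dot x)$.
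\end{proof}

\subsection{Proof of Theorem~\ref{th:marg}}

The proof rests on a uniqueness lemma. Its second half adapts the classical argument that a complete flat surface is a cylinder \citep{HN1959}.

\begin{lemma}\label{l:unique}
Let $M$ be a smooth, square integrable field of symmetric $2\times2$ matrices on $\R^2$ that tends to zero at infinity. If $\det M=0$ and $\sum_{j,l}\partial_j\partial_lM_{jl}=0$ everywhere, then $M=0$.
\end{lemma}

\begin{proof}
Write the Fourier transform $\widehat M(\omega)$ in a real orthonormal basis whose first vector is $\omega/|\omega|$. The differential equation says that its first diagonal entry is zero. Call the off-diagonal entry $\beta(\omega)$. Let $\|\cdot\|$ be the Frobenius norm. Since $2\det M=(\tr M)^2-\|M\|^2$, Plancherel's theorem gives
\[
0=\int\big(|\tr\widehat M|^2-\|\widehat M\|^2\big)\,d\omega=-2\int|\beta|^2\,d\omega .
\]
So $\widehat M(\omega)\omega=0$ almost everywhere. That is, each row of $M$ has zero divergence.

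Suppose $M$ is not identically zero. On the open set $\{M\ne0\}$ we can locally write $M=u\,ee'$, where $u=\tr M\ne0$ and $e$ is a smooth unit vector field. Then
\[
0=\dv M=\dv(ue)\,e+u\,(De)e .
\]
The two terms are orthogonal because $e'De=0$, so both vanish. In particular, the integral curves of $e$ are straight lines.

Let a dot denote differentiation along such a line, and put $c\equiv\dv e$. The equation $\dv(ue)=0$ gives $\dot u=-cu$. Taking the divergence of $(De)e=0$ gives $\dot c=-\tr\{(De)^2\}$. This equals $-c^2$, since $De$ is a singular $2\times2$ matrix. It follows that $1/u$ has zero second derivative along the line.

An affine function is bounded on bounded intervals, so $u$ cannot tend to zero at a finite point of the line. The whole line therefore stays in $\{M\ne0\}$. An affine function with no zero on the real line is constant. So $u$ is a nonzero constant along the line, contradicting $M\to0$ at infinity.
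\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:marg}]
By regularity, $\tau^{-2}(V^\dagger-V)=O_x(1)$. By the Arzel\`a--Ascoli theorem, every sequence $\tau\to0$ has a subsequence along which this field converges, locally uniformly with all derivatives, to a bounded smooth field $N$. Put $M\equiv fN$. The density $f$ is bounded, Lipschitz, and integrable. Hence $M$ is square integrable and tends to zero at infinity.

The two families have the same $f$ and the same $f_X$. So the unconditional form of \eqref{eq:fexp} gives $\sum_{j,l}\partial_j\partial_lM_{jl}=0$. They also have the same $\widetilde w$. By Theorem~\ref{th:exp} and \eqref{eq:close}, $N\nabla\rho=0$ wherever Assumption~\ref{a:rank} holds. Thus $\det M=0$ on a dense subset of $\{f>0\}$, and hence everywhere. Lemma~\ref{l:unique} gives $N=0$ on $\{f>0\}$.

The sequence was arbitrary, so $V^\dagger-V$ and its derivatives are $o(\tau^2)$ at every point where $f>0$. Near such a point, apply the unconditional form of \eqref{eq:qexp} to both families. This first gives $\rho^\dagger=\rho+O_x(\tau^2)$, and then
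\[
\rho-\rho^\dagger=f^{-1}\dv\{f(V^\dagger-V)\nabla\rho\}-\tfrac12\tr\{(V^\dagger-V)\nabla^2\rho\}+O(\tau^3)=o(\tau^2).\qedhere
\]
\end{proof}

\end{document}
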